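\documentclass{article}
\usepackage[margin=0.9in]{geometry}
\usepackage{natbib,amsmath,amssymb,amsthm,enumitem,hyperref}
\setlist{noitemsep,leftmargin=*}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\dd}{\mathrm{d}}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\rank}{rank}

\title{Sharp Conditions for Asymmetry in Low-Rank Adapters}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A low-rank adapter $BA$ can be trained with one of its factors frozen at random. The asymmetry theorem of Zhu et al.\ (2024) states that, in linear least squares, freezing $A$ is at least as good as freezing $B$ with high probability when the width $d$ is much larger than the rank $r$. We show that this statement needs a hypothesis, since the probability can tend to zero, and we identify the hypothesis. For every input covariance and every target update, the probability equals $\Phi(z)$ for an explicit statistic $z$, up to an error of the optimal order $r^{-1/2}$ times a power of one spectral parameter. The bound does not involve the width or the target, and the parameter stays bounded for power-law and spiked spectra. A chi-square formula covers fixed rank. For targets in uniformly random orientation we need no assumption on the covariance: if the target has effective rank $k\le d/2$, asymmetry holds with high probability if and only if $\kappa\sqrt{rk}\to\infty$, where $\kappa$ measures the anisotropy of the inputs.
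\end{abstract}

\section{Introduction}

Large pre-trained models are usually adapted to new tasks by training a small number of parameters. Low-rank adaptation (LoRA) \citep{hu2021} replaces a weight matrix $W_0$ by $W_0+BA$, where $A$ has $r$ rows and $B$ has $r$ columns. One can economize further by drawing one factor at random and training only the other. In practice it matters which one is frozen: a random $A$ usually costs little, and a random $B$ costs more \citep{zhang2023,zhu2024}.

\citet[Theorem 4.3]{zhu2024} explain this in a linear least-squares model. Their theorem says that, for any input covariance $\Sigma$ and any target update $\Delta$, the best loss with a random $A$ is no larger than the best loss with a random $B$, with high probability as $d/r\to\infty$. The mechanism they describe is that a random $A$ benefits from redundancy in the inputs. That mechanism is real, but it helps some targets at the expense of others. In \S\ref{sec:prelim} we give a task with condition number $2$ on which the opposite inequality holds with probability tending to one.

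This paper computes the probability $p$ that freezing $A$ is at least as good as freezing $B$, and gives necessary and sufficient conditions for $p\to1$. We make three contributions.
\begin{itemize}
\item For a given task we prove $p=\Phi(z)+O(r^{-1/2})$, with $z$ explicit and with a constant that depends only on a mild regularity parameter (Theorem~\ref{thm:main}). The rate is optimal. For regular spectra and growing rank, asymmetry therefore holds with high probability exactly when $z\to+\infty$. Theorem~\ref{thm:fixed} gives the limit of $p$ at fixed rank.
\item For arbitrary spectra, and throughout the regime $d/r\to\infty$, we characterize when the conclusion of Zhu et al.\ holds for most orientations of the target (Theorem~\ref{thm:typical}).
\item As a tool, we prove a dimension-free normal approximation in total variation for every linear statistic of the projection onto an anisotropic Gaussian subspace (Lemma~\ref{lem:A}).
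\end{itemize}

\section{Related Work}

Adapters with a frozen random $A$ were studied by \citet{zhang2023}. The model used here, and the formulas for the two optimal losses, are due to \citet{zhu2024}. Later theory treats other sides of the asymmetry: training dynamics \citep{hayou2024}, generalization \citep{kratsios2025}, and the sharing of a factor among federated clients \citep{xu2026}. \citet{slimane2026} find experimentally that the advantage of freezing $A$ varies with the task and the rank. We know of no earlier work that determines when the least-squares comparison holds.

Freezing $A$ amounts to compressed least squares \citep{maillard2009,kaban2014,thanei2017}. From that literature we borrow the comparison with a plug-in solution, used in Appendix~\ref{app:typical}. The loss is a linear statistic of a random projection $P$. \citet{derezinski2020} and \citet{derezinski2022} approximate $\E P$ by a ridge-type matrix when $r$ is below the stable rank, and \citet{bach2023} uses the same approximation for regression on random projections. Our matrix $S$ below is this approximation. It does not determine $p$, because the two losses must be compared at the scale of their fluctuations, where a correction to the mean also appears.

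The closest fluctuation results are central limit theorems for $\Tr[f(\widehat\Sigma)M]$, with $\widehat\Sigma$ a sample covariance matrix. They are due to \citet{bai2004} for $M=I$, to \citet{bai2007} for $M$ of rank one, and to \citet{hu2024} for general rank. The last work allows non-Gaussian samples and analytic $f$. In our notation it requires $d/r$ to have a finite positive limit, and the nonzero eigenvalues of $\Sigma$ and $M$ to be bounded away from zero and infinity. This excludes the regime $d/r\to\infty$. Lemma~\ref{lem:A} concerns only the Gaussian projection, but it has none of these restrictions and is non-asymptotic. Its proof combines Stein's method with Gaussian integration by parts, as in \citet{chatterjee2009} and \citet{nourdin2009}, and splits the spectrum into a head and a tail, as in \citet{halko2011}.

\section{Preliminaries \& Background}\label{sec:prelim}

\textbf{Notation.} A \emph{task} consists of the covariance $\Sigma$ of a centered input $X\in\R^{d_{in}}$ and a target update $\Delta\in\R^{d_{out}\times d_{in}}$. Up to an additive noise term that does not depend on the adapter, the least-squares loss is
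\[
\cL(A,B)=\E\|(\Delta-BA)X\|_2^2=\|(\Delta-BA)\Sigma^{1/2}\|_F^2 .
\]
Let $Q\in\R^{r\times d_{in}}$ and $U\in\R^{d_{out}\times r}$ be independent and uniform subject to $QQ^\top=U^\top U=I_r$. Let $B^*$ minimize $\cL(Q,\cdot)$ and let $A^*$ minimize $\cL(\cdot,U)$. Put
\[
M=\Sigma^{1/2}\Delta^\top\Delta\Sigma^{1/2},\qquad M'=\Delta\Sigma\Delta^\top,
\]
and let $P$ be the orthogonal projection onto the range of $\Sigma^{1/2}Q^\top$. Each minimization is an orthogonal projection of $\Delta\Sigma^{1/2}$, so \citep[Lemmas 4.1 and 4.2]{zhu2024}
\[
\cL(Q,B^*)=\Tr M-g_Q,\quad g_Q=\Tr[MP],\qquad\quad
\cL(A^*,U)=\Tr M-g_U,\quad g_U=\Tr[M'UU^\top].
\]
We call $g_Q$ and $g_U$ the \emph{gains}. The quantity of interest is
\[
p=p(\Sigma,\Delta)=\PP\big(\cL(A^*,U)\ge\cL(Q,B^*)\big)=\PP(g_Q\ge g_U).
\]
The law of $P$ is unchanged if $Q^\top$ is replaced by a standard Gaussian matrix $G\in\R^{d_{in}\times r}$. If $\rank\Sigma\le r$, then $g_Q=\Tr M$ and $p=1$.

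We write $\lambda_1\ge\lambda_2\ge\cdots$ for the eigenvalues of $\Sigma$, $\|\cdot\|$ for the operator norm, and $\Phi$ for the standard normal distribution function. The traceless part of an $n\times n$ matrix $L$ is $L^\circ=L-(\Tr L/n)I$. The letter $K$ denotes absolute constants.

\textbf{Motivating example.} Let $d_{in}=d_{out}=d>r$, and consider three scenarios.
\begin{enumerate}[label=(\alph*)]
\item Let $\Sigma=I$, and let $\Delta$ not be a multiple of an orthogonal matrix. The gains are independent with the same atomless law, so $p=1/2$.
\item Let $\Sigma$ be any invertible covariance, taken diagonal, and let $\Delta=e_de_d^\top$. Since $\Sigma\succeq\lambda_dI$, we have $P_{dd}=\lambda_d[G(G^\top\Sigma G)^{-1}G^\top]_{dd}\le[G(G^\top G)^{-1}G^\top]_{dd}$. The right side has the law of $[UU^\top]_{dd}$, so $p\le1/2$.
\item Let $\Sigma=\diag(2I_{d/2},I_{d/2})$ and $\Delta=\diag(0,I_{d/2})$. If $G_1,G_2$ are the two halves of $G$, then $g_Q=\Tr[(2G_1^\top G_1+G_2^\top G_2)^{-1}G_2^\top G_2]$. As $d/r\to\infty$, $\|\frac2dG_i^\top G_i-I_r\|\to0$ in probability. Hence $g_Q/r\to1/3$, and in the same way $g_U/r\to1/2$. Thus $p\to0$.
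\end{enumerate}
So $d/r\to\infty$ does not imply $p\to1$, and by (b) no condition on an invertible $\Sigma$ alone can imply it. The step that fails in the proof of Zhu et al.\ is the inequality $g_Q\ge\Tr[Q\Sigma\Delta^\top\Delta Q^\top]$, whose right side has mean $r/2$ in (c). Their conclusion does hold up to an additive error of order $(r/d)\Tr M$, because $g_Q\ge0$. That weaker statement would also hold if $B$ were not trained at all.

\section{Theoretical Analysis}

We first compute $p$ for a given task, and then ask when $p\to1$ for most targets with given singular values. Proofs are in Appendices~\ref{app:given} and~\ref{app:typical}.

\subsection{$A$, $B$ asymmetry for a given task}

\subsubsection{Growing rank}

Assume $r<\rank\Sigma$ and $r<d_{out}$. Let $\theta>0$ be the unique number for which $S=\Sigma(\Sigma+\theta I)^{-1}$ has trace $r$, and define
\[
R=S-S^2,\qquad \nu=\Tr R,\qquad C=R^{1/2}\Big(M-\frac{\Tr[MR]}{\nu}I\Big)R^{1/2},\qquad \beta=\Tr[SC].
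\]
Note that $0<\nu<r$ and $\Tr C=0$. A normal law with variance zero is understood as a point mass.

\begin{lemma}[The gain from freezing $A$]\label{lem:A}
For every $\Sigma\succeq0$ of rank greater than $r$ and every symmetric $M$, the total variation distance between the law of $\Tr[MP]$ and $\mathcal N(\mu_Q,v_Q)$ is at most $K(r/\nu)^Kr^{-1/2}$, where
\[
\mu_Q=\Tr[MS]-\frac\beta\nu,\qquad v_Q=\frac{2\|C\|_F^2}{\nu}+\frac{2\beta^2}{\nu^2}.
\]
\end{lemma}

The identity covariance in dimension $d_{out}$ has $S=(r/d_{out})I$ and $\beta=0$. This special case reads as follows.

\begin{lemma}[The gain from freezing $B$]\label{lem:B}
The total variation distance between the law of $g_U$ and $\mathcal N(\mu_U,v_U)$ is at most $K(1-r/d_{out})^{-K}r^{-1/2}$, where
\[
\mu_U=\frac{r}{d_{out}}\Tr M,\qquad v_U=\frac{2r(d_{out}-r)}{d_{out}^3}\,\|(M')^\circ\|_F^2 .
\]
\end{lemma}

If $v_Q+v_U=0$, the gains are the constants $\mu_Q$ and $\mu_U$. In all other cases we have our main result.

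\begin{theorem}[Probability of $A$, $B$ asymmetry]\label{thm:main}
Let $\eta=\min\{\nu/r,\,1-r/d_{out}\}$ and $z=(\mu_Q-\mu_U)/\sqrt{v_Q+v_U}$. For every task with $v_Q+v_U>0$,
\[
\Big|\PP\big(\cL(A^*,U)\ge\cL(Q,B^*)\big)-\Phi(z)\Big|\le\frac{K}{\eta^K\sqrt r}.
\]
In particular, if $r\to\infty$ and $\eta$ stays bounded away from zero, then $p\to1$ if and only if $z\to+\infty$, and $p\to0$ if and only if $z\to-\infty$.

The rate is optimal. For each $r$ there are tasks with $\eta\to1$ along which $\Phi(z)-p$ tends to $\frac12-\PP(\chi^2_r\ge r)$, and this number is asymptotic to $1/(3\sqrt{\pi r})$.
\end{theorem}

\textbf{Size of $\eta$.} The parameter $\eta$ does not depend on the target. Suppose $\lambda_{\lceil r/2\rceil}\le c\lambda_{2r}$. Then $\theta\ge\lambda_{2r}$, since $\sum_i\lambda_i/(\lambda_i+\lambda_{2r})\ge r$. The eigenvalues $s_i$ of $S$ with $i\ge\lceil r/2\rceil$ sum to at least $r/2$ and satisfy $1-s_i\ge1/(1+c)$. Therefore
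\[
\eta\ge\frac1{2+2c}\qquad\text{whenever } d_{out}\ge2r .
\]
This covers bounded condition number, all power laws $\lambda_i\asymp i^{-\alpha}$, and either of these with fewer than $r/2$ arbitrarily large outliers. The ratio $d/r\ge2$ may be bounded or may grow at any speed.

\textbf{Intuition on the sign of $z$.} Suppose $r\to\infty$, $d_{out}\ge 2r$ and $r\|\Sigma\|/\Tr\Sigma\to0$. Then $S=(1+o(1))\,r\Sigma/\Tr\Sigma$, and $C$ has nuclear norm at most $2\Tr[MS]$. It follows that $\sqrt{v_Q}=o(\mu_Q)$, $\sqrt{v_U}=o(\mu_U)$ and
\[
\frac{\mu_Q}{\mu_U}\sim\rho:=\frac{\Tr[\Delta\Sigma^2\Delta^\top]}{\Tr[\Delta\Sigma\Delta^\top]}\cdot\frac{d_{out}}{\Tr\Sigma}.
\]
So $p\to1$ if $\liminf\rho>1$, and $p\to0$ if $\limsup\rho<1$. For a square layer, freezing $A$ wins when the target uses input directions of above-average variance. A wide output favors freezing $A$, and a narrow output favors freezing $B$. Theorem~\ref{thm:main} also resolves the window around the threshold.

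\subsubsection{Fixed rank}

At fixed rank the gains need not be close to normal. Put $\bar\Sigma=\Sigma/\Tr\Sigma$, $m=\Tr[M\bar\Sigma]$ and $m'=\Tr M/d_{out}$. Let $\alpha_j$ be the eigenvalues of $\bar\Sigma^{1/2}(M-mI)\bar\Sigma^{1/2}$, and let $\alpha_j'$ be those of $(M')^\circ/d_{out}$.

\begin{theorem}[Asymmetry at fixed rank]\label{thm:fixed}
Fix $r$, and let $\Tr\Sigma/\|\Sigma\|\to\infty$ and $d_{out}\to\infty$. Let $X_j,X'_j$ be independent $\chi^2_r$ variables. Then, uniformly in $\Delta$,
\[
p=\PP\Big(r(m-m')+\sum_j\alpha_jX_j-\sum_j\alpha_j'X_j'\ge0\Big)+o(1).
\]
\end{theorem}

Together, Theorems~\ref{thm:main} and~\ref{thm:fixed} determine $p$ up to $o(1)$ for all targets and ranks whenever $\Tr\Sigma/(r\|\Sigma\|)\to\infty$ and $d_{out}/r\to\infty$.

\subsection{$A$, $B$ asymmetry for typical tasks}

The targets in scenarios (b) and (c) were chosen against the covariance. We now let $d_{in}=d_{out}=d$ and $\Delta=\Delta_0O$. Here $\Delta_0\ne0$ and $\Sigma\neq0$ are arbitrary, and $O$ is a uniform orthogonal matrix independent of $Q$ and $U$. Put $\bar p=\E_O\,p(\Sigma,\Delta_0O)$. Then $\bar p\to1$ means that $p=1-o(1)$ for all but a vanishing fraction of orientations.

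\subsubsection{Least squares}

Rescaling $\Sigma$ or $\Delta_0$ does not change $p$, so normalize $\Tr\Sigma=\|\Delta_0\|_F^2=d$. Define
\[
\kappa=\frac1d\sum_{i=1}^d\frac{(\lambda_i-1)^2}{1+r\lambda_i/d},\qquad
\tau=\frac1d\|\Delta_0^\top\Delta_0-I\|_F^2,\qquad
\zeta=\frac{rd\,\kappa^2}{\kappa+\tau}.
\]
Thus $\kappa$ is the variance of the input spectrum, with eigenvalues above $d/r$ discounted. We assume $\kappa+\tau>0$, since otherwise both gains equal $r$. The \emph{effective rank} of the target is
\[
k=\|\Delta_0\|_F^4/\|\Delta_0^\top\Delta_0\|_F^2=d/(1+\tau)\le\rank\Delta_0 .
\]

\begin{theorem}[Criterion for typical asymmetry]\label{thm:typical}
Consider any sequence of $(\Sigma,\Delta_0,r,d)$ as above with $d/r\to\infty$.
\begin{enumerate}[label=(\roman*)]
\item If $\zeta\to\infty$, then $\bar p\to1$. Moreover, for every sequence $\varepsilon\to0$, we have $\cL(A^*,U)-\cL(Q,B^*)\ge\varepsilon r\kappa$ with probability tending to one.
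\item If $\bar p\to1$ and $r+d\tau\to\infty$, then $\zeta\to\infty$.
\end{enumerate}
In particular, if $k\le d/2$, then $\bar p\to1$ if and only if $\kappa\sqrt{rk}\to\infty$.
\end{theorem}

For a low-rank target, then, the width plays no role beyond its effect on $\kappa$. Any fixed amount of anisotropy suffices once $rk\to\infty$, while bounded $r$ and $k$ require $\kappa\to\infty$.

The side condition in (ii) excludes only bounded rank combined with a target within bounded Frobenius distance of an orthogonal matrix. It cannot be dropped. For fixed $r$, $\Delta_0=I$ and $\Sigma\propto\diag(1,\dots,1,0)$, we have $g_Q=r\lambda_1\ge g_U$ although $\zeta$ is bounded.

\subsubsection{Nonlinear losses}

A weaker comparison, between the two marginal laws, holds in every dimension and extends beyond least squares.

\begin{proposition}[Stochastic ordering]\label{prop:order}
Let $X$ have any law on $\R^d$, let $\ell\ge0$ be nondecreasing, and put $\cL_\ell(A,B)=\E_X\,\ell(\|(\Delta_0O-BA)X\|_2)$. For all $r\le d$ and all $x\in\R$,
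\[
\PP\big(\inf\nolimits_B\cL_\ell(Q,B)>x\big)\le\PP\big(\inf\nolimits_A\cL_\ell(A,U)>x\big).
\]
\end{proposition}

\subsection{Discussion of the results}

For a square layer and a target of unknown orientation, Proposition~\ref{prop:order} supports the advice of \citet{zhu2024} to freeze $A$. Theorem~\ref{thm:typical} says when the advantage is large enough to exceed the randomness of the frozen factors. Theorems~\ref{thm:main} and~\ref{thm:fixed} decide the question for an individual task.

Two cases remain open for an individual task. Theorem~\ref{thm:main} gives no information when $\eta$ is very small, as under geometric spectral decay. Theorem~\ref{thm:fixed} does not apply when $\Tr\Sigma/\|\Sigma\|$ is bounded. Theorem~\ref{thm:typical} covers both cases, but only for most orientations. We have not optimized $K$. All results concern the optimal population loss of one linear layer, and we report no experiments.

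\section{Conclusion}

In the least-squares model of a square layer, the asymmetry between the LoRA factors comes from the anisotropy of the inputs and from how the target is aligned with it. A large ratio of width to rank does not produce it. We have given the probability of asymmetry with an optimal error rate, and a necessary and sufficient condition for asymmetry on typical targets. The statistics $z$ and $\zeta$ can be computed from a layer's input covariance and a fine-tuned update, so they could be tested as a guide to which factor to freeze in each layer.

\appendix

\section{Asymmetry Proofs for a Given Task}\label{app:given}

\subsection{Proof of Lemma~\ref{lem:A}}

The matrices $P,S,R,C$ vanish on the kernel of $\Sigma$, and they do not change if $\Sigma$ is rescaled with $M$ held fixed. We may therefore assume that $\Sigma=\diag(\lambda_1,\dots,\lambda_n)\succ0$ with $n>r$, and that $\theta=1$. Write $s_i=\lambda_i/(1+\lambda_i)$, and in this subsection let $\eta=\nu/r$. Let $G\in\R^{n\times r}$ be standard Gaussian.

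For a random variable $\xi$, write $\xi=\cO(x)$ if for every $q\ge2$ there is a constant $K_q$, depending only on $q$, such that $\|\xi\|_{L^q}\le K_q\eta^{-K_q}x$ whenever $\nu\ge K_q$. Such bounds can be added, and by H\"older's inequality multiplied. Since $\eta^{-1/2}r^{-1/2}=\nu^{-1/2}$, the lemma is trivial when $\nu$ is below an absolute constant. So it suffices to bound the distance by $\cO(r^{-1/2})$.

We use three standard facts. The first two follow from \citet[Propositions 10.1, 10.3 and 10.4]{halko2011}. The third is Gaussian integration by parts together with Meyer's inequality \citep[\S1.3 and \S1.5]{nualart2006}.
\begin{enumerate}[label=(G\arabic*)]
\item If $\Gamma$ is a $j\times l$ standard Gaussian matrix with $l\ge j+4$, then $\PP\big(\|\Gamma^\dagger\|\ge\frac{e\sqrt l}{l-j+1}x\big)\le x^{-(l-j+1)}$ for $x\ge1$.
\item For deterministic $D$, $\|DG\|=\cO(\|D\|_F+\sqrt r\|D\|)$ and $\|DG\|_F=\cO(\sqrt r\|D\|_F)$.
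\item For a Sobolev vector field $u:\R^{n\times r}\to\R^{n\times r}$, put $\delta(u)=\Tr[uG^\top]-\operatorname{div}u$. Then $\E[F\delta(u)]=\E\langle\nabla F,u\rangle$ for Sobolev functions $F$. For $1<q<\infty$, $\|\delta(u)\|_{L^q}\le K_q\big\|\,\|u\|_F+\|\dd u\|_{HS}\big\|_{L^q}$, with $K_q$ independent of the dimension.
\end{enumerate}
The fields below are rational in $G$ and smooth off the set $\{\rank G<r\}$. That set has codimension at least two, so almost every line parallel to a coordinate axis misses it. With the moment bounds of Step 2, this places the fields in the required Gaussian Sobolev spaces.

\medskip\noindent\textbf{Step 1: Identities.} Define
\begin{gather*}
\Omega=(G^\top\Sigma G)^{-1},\qquad V=(I+\Sigma)G\Omega,\qquad N=VV^\top,\qquad \omega_1=\Tr\Omega,\qquad\omega_2=\Tr\Omega^2,\\
Y=(I+\Sigma)G\Omega G^\top(I+\Sigma)-(I+\Sigma),\qquad Z=I-YS=(I+\Sigma)(I-G\Omega G^\top\Sigma).
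\end{gather*}
Using $P=\Sigma^{1/2}G\Omega G^\top\Sigma^{1/2}$, $I-S=(I+\Sigma)^{-1}$ and $R^{1/2}=\Sigma^{1/2}(I+\Sigma)^{-1}$, we obtain
\begin{equation}\label{eq:id}
R^{1/2}YR^{1/2}=P-S,\qquad VG^\top=Y+Z,\qquad V\Omega G^\top=N(I-S),\qquad\Tr[RN]=\omega_1 .
\end{equation}
Since $\Tr[P-S]=0$, we have $\Tr[RY]=0$ and
\[
F:=\Tr[MP]-\mu_Q=\Tr[CY]+\beta/\nu .
\]
If $C=0$, then $F=0$ and $v_Q=0$, and we are done. Otherwise rescale $M$ so that $\|C\|_F=1$. Then $|\beta|\le\|S\|_F\le\sqrt r$ and $v_Q\ge2/r$.

Because $\Sigma G\Omega=SV$, the derivative of $\Omega$ in a direction $H\in\R^{n\times r}$ is $\dd\Omega=-\Omega H^\top SV-V^\top SH\Omega$. Hence
\begin{align}
\dd V&=ZH\Omega-VH^\top SV,\qquad\qquad \dd Y=ZHV^\top+VH^\top Z^\top,\label{eq:d1}\\
\dd(V\Omega)&=ZH\Omega^2-NSH\Omega-VH^\top SV\Omega-V\Omega H^\top SV.\label{eq:d2}
\end{align}

\medskip\noindent\textbf{Step 2: Moment bounds.} We claim that, for every deterministic $D$,
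\begin{equation}\label{eq:apriori}
\begin{gathered}
\|\Omega\|=\cO(r^{-1}),\qquad\|SV\|=\cO(r^{-1/2}),\qquad\|SZ\|=\cO(1),\\
\|DV\|_F=\cO(r^{-1/2}\|D\|_F),\qquad\|DZ\|_F=\cO(\|D\|_F).
\end{gathered}
\end{equation}
The numbers $w_i=2s_i-s_i^2$ lie in $[0,1]$, are at most $2\lambda_i$, and sum to $r+\nu$. So $w$ dominates a convex combination of indicator vectors of sets of size $l=\lfloor r+\nu\rfloor$. The map $w\mapsto\lambda_{\min}(G^\top\diag(w)G)^{-q}$ is convex and decreasing. Hence $\E\|\Omega\|^q\le2^q\,\E\|\Gamma^\dagger\|^{2q}$ for an $r\times l$ Gaussian matrix $\Gamma$, and (G1) gives the first bound.

Write $\Sigma=\Sigma_1+\Sigma_2$, where $\Sigma_1$ keeps the eigenvalues larger than $6/\eta$. As $\sum_i s_i^2=(1-\eta)r$, there are at most $(1+\eta/6)^2(1-\eta)r\le(1-\eta/2)r$ of these. If $G_1$ consists of the corresponding rows of $G$, then $\|G_1^\dagger\|=\cO(r^{-1/2})$ by (G1). Also $\|\Sigma_2\|\le6/\eta$ and $\Tr\Sigma_2\le7r/\eta$, so $\|\Sigma_2^{1/2}G\|=\cO(\sqrt r)$ by (G2). For every $y\in\R^n$,
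\[
\|\Sigma_1^{1/2}y\|\le\|G_1^\dagger\|\,\|G^\top\Sigma_1^{1/2}y\|\le\|G_1^\dagger\|\big(\|G^\top\Sigma^{1/2}y\|+\|\Sigma_2^{1/2}G\|\,\|y\|\big).
\]
Therefore, with coefficients that do not depend on $y$,
\[
\|\Sigma^{1/2}y\|\le\cO(1)\|y\|+\cO(r^{-1/2})\|G^\top\Sigma^{1/2}y\| .
\]
Taking $y=(I-P)x$ gives $\|\Sigma^{1/2}(I-P)\|=\cO(1)$. Taking $y=\Sigma^{1/2}G\Omega x$, for which $\|y\|^2=x^\top\Omega x$ and $G^\top\Sigma^{1/2}y=x$, gives $\|SV\|=\cO(r^{-1/2})$. The other three bounds in \eqref{eq:apriori} follow from (G2) and
\[
V=SV+G\Omega,\qquad Z=I+\Sigma^{1/2}(I-P)\Sigma^{1/2}-G(SV)^\top .
\]
Since $\Omega$ and $SV$ have $r$ columns, we also get $\|\Omega\|_F=\cO(r^{-1/2})$ and $\|SV\|_F=\cO(1)$.

\medskip\noindent\textbf{Step 3: Linear traces.} Suppose $\dd u$ is a sum of boundedly many \emph{direct} terms $LHL'$ and \emph{transposed} terms $LH^\top L'$. Call $\|L\|_F\|L'\|_F$ the \emph{size} of a term; it is the Hilbert--Schmidt norm of the term as a map of $H$. A direct term contributes $\Tr L\,\Tr L'$ to $\operatorname{div}u$. A transposed term contributes $\Tr[LL'^\top]$, which is at most its size in absolute value. By (G3), if $\|u\|_F$ and all sizes are $\cO(x)$, then
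\begin{equation}\label{eq:rule}
\Tr[uG^\top]=\sum_{\text{direct}}\Tr L\,\Tr L'+\cO(x).
\end{equation}

Let $D$ be a deterministic $n\times n$ matrix with $\|D\|_F\le1$, so that
\begin{equation}\label{eq:D}
\|DV\|_F=\cO(r^{-1/2}),\qquad\|DZ\|_F=\cO(1).
\end{equation}
For $u=DV$, the sizes given by \eqref{eq:d1} are $\|DZ\|_F\|\Omega\|_F$ and $\|DV\|_F\|SV\|_F$, and both are $\cO(r^{-1/2})$. By \eqref{eq:id} and \eqref{eq:rule},
\begin{equation}\label{eq:L1}
\Tr[DY]=(\omega_1-1)\Tr[DZ]+\cO(r^{-1/2}).
\end{equation}
Take $D=R/\sqrt r$. The left side vanishes, while
\[
\Tr[RZ]=r-\Tr[SP]\ge r-\|S\|_F\|P\|_F=r-\sqrt{r(r-\nu)}\ge\nu/2 .
\]
Hence $\omega_1-1=\cO(r^{-1})$.

For $u=DV\Omega$, both $\|u\|_F$ and the four sizes given by \eqref{eq:d2} are $\cO(r^{-3/2})$. Here we use $\|DNS\|_F\le\|DV\|_F\|SV\|=\cO(r^{-1})$. Thus
\[
\Tr[DN]-\Tr[DNS]=\omega_2\Tr[DZ]-\omega_1\Tr[DNS]+\cO(r^{-3/2}).
\]
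As $|\Tr[DNS]|\le\|DV\|_F\|SV\|_F=\cO(r^{-1/2})$ and $\omega_1-1=\cO(r^{-1})$, this simplifies to
\begin{equation}\label{eq:L2}
\Tr[DN]=\omega_2\Tr[DZ]+\cO(r^{-3/2}).
\end{equation}

Call a deterministic $D$ \emph{admissible} if $\|D\|_F\le1$ and its nuclear norm is at most $\sqrt r$. The matrices $R/\sqrt r$, $SC$ and $C^2$ are admissible, and $SD$ is admissible whenever $D$ is. For admissible $D$, apply \eqref{eq:apriori} to each rank-one term of its singular value decomposition to get $\Tr[DZ]=\cO(\sqrt r)$. Then \eqref{eq:L1} and the identity $\Tr[DZ]=\Tr D-\Tr[SDY]$ give
\begin{equation}\label{eq:adm1}
\Tr[DY]=\cO(r^{-1/2}),\qquad\Tr[DZ]=\Tr D+\cO(r^{-1/2}).
\end{equation}
Since $\Tr C=0$, we also have $\Tr[CZ]=-\Tr[SCY]=\cO(r^{-1/2})$.

Now \eqref{eq:L2} with $D=R/\sqrt r$ reads $\omega_1=\omega_2(\nu+\cO(1))+\cO(r^{-1})$. Because $\omega_2=\|\Omega\|_F^2=\cO(r^{-1})$, this yields $\omega_2=1/\nu+\cO(r^{-2})$. So for admissible $D$,
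\begin{equation}\label{eq:adm2}
\Tr[DN]=\Tr D/\nu+\cO(r^{-3/2}).
\end{equation}

\medskip\noindent\textbf{Step 4: A quadratic trace.} Let $D_1=CZC$. The random matrices $D_1$ and $SD_1$ satisfy \eqref{eq:D}, by \eqref{eq:apriori} applied to $C$. The derivations of \eqref{eq:L1} and \eqref{eq:L2} used only \eqref{eq:D} and $\dd D=0$. They therefore apply to these matrices, once we add the terms that come from
\[
(\dd D_1)V=-CZ\,H\,V^\top SCV-CV\,H^\top\,Z^\top SCV .
\]
These two terms have sizes at most $\|CZ\|_F\|SV\|\|CV\|_F$ and $\|CV\|_F^2\|SZ\|$, and both are $\cO(r^{-1})$. After multiplication by $\Omega$ on the right, the sizes are $\cO(r^{-2})$. So the error terms are unchanged, and each identity gains one direct term.

With $u=SD_1V$ we get
\[
\Tr[SD_1Y]=(\omega_1-1)\Tr[SD_1Z]-\Tr[SCZ]\,\Tr[SCN]+\cO(r^{-1/2})=-\beta^2/\nu+\cO(r^{-1/2}).
\]
The second equality uses $|\Tr[SD_1Z]|\le\|CZ\|_F^2=\cO(1)$, and \eqref{eq:adm1}--\eqref{eq:adm2} for $SC$. Therefore
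\[
\Tr[D_1Z]=\Tr[C^2Z]-\Tr[SD_1Y]=1+\beta^2/\nu+\cO(r^{-1/2}).
\]
With $u=D_1V\Omega$ we get
\[
\Tr[D_1N]=\omega_2\Tr[D_1Z]-\Tr[CZ]\,\Tr[V^\top SCV\Omega]+\cO(r^{-3/2}).
\]
Here $|\Tr[V^\top SCV\Omega]|\le\|SV\|_F\|CV\|_F\|\Omega\|=\cO(r^{-3/2})$, and $\beta^2/\nu\le1/\eta$. Hence
\begin{equation}\label{eq:kernel}
2\Tr[D_1N]=v_Q+\cO(r^{-3/2}).
\end{equation}

\medskip\noindent\textbf{Step 5: Stein's method.} Take $u=CV$. By \eqref{eq:d1}, $\langle\nabla F,u\rangle=2\Tr[D_1N]$. Computing the divergence exactly and then using Step 3,
\[
\delta(u)=\Tr[CY]+(1-\omega_1)\Tr[CZ]+\Tr[SCN]=F+\cO(r^{-3/2}).
\]
Let $h:\R\to[0,1]$ be continuous, and let $\bar h$ be its standard normal mean. The Stein equation $f'(x)-xf(x)=h(x)-\bar h$ has a $C^1$ solution with $|f|\le\sqrt{\pi/2}$ and $|f'|\le2$ \citep[see][]{nourdin2009}. With $\hat F=F/\sqrt{v_Q}$, (G3) gives $\E[f(\hat F)\delta(u)]=\E[f'(\hat F)\,2\Tr[D_1N]]/\sqrt{v_Q}$. Consequently
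\[
|\E h(\hat F)-\bar h|\le\frac{2\,\E|2\Tr[D_1N]-v_Q|}{v_Q}+\sqrt{\frac\pi2}\,\frac{\E|F-\delta(u)|}{\sqrt{v_Q}}=\cO(r^{-1/2}),
\]
by \eqref{eq:kernel} and $v_Q\ge2/r$. The supremum over $h$ is the total variation distance. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

The gains are independent. By Lemmas~\ref{lem:A} and~\ref{lem:B}, the law of $g_Q-g_U$ is within $K\eta^{-K}r^{-1/2}$ of $\mathcal N(\mu_Q-\mu_U,v_Q+v_U)$ in total variation. This normal law gives mass $\Phi(z)$ to $[0,\infty)$, which proves the bound.

For optimality, fix $r$ and an integer $j$, and take the $d\times d$ matrices
\[
\Sigma=\diag(j+1,\,2I_j,\,I_{d-j-1}),\qquad M=\diag(2,\,0_j,\,I_{d-j-1}),\qquad\Delta=M^{1/2}\Sigma^{-1/2}.
\]
Then $M'=M$. As $d\to\infty$, we have $s_i=r\lambda_i/d+O(d^{-2})$ and $\eta\to1$. Hence
\[
\Tr[MS]=r+\Tr[(M-I)S]=r+r(1-j)/d+O(d^{-2})=\mu_U+O(d^{-2}).
\]
The nuclear norm of $C$ is $O(d^{-1})$, so $\beta=O(d^{-2})$. Since $v_U\asymp d^{-2}$, it follows that $z\to0$.

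On the other hand, $G^\top\Sigma G/d\to I_r$, so the variables $dP_{ii}/\lambda_i$ with $i\le j+1$ converge to independent $\chi^2_r$ variables. The same holds for $d[UU^\top]_{ii}$. Thus $d(g_Q-g_U)$ converges in law to
\[
(j+1)\chi^2_r-2\chi^2_{jr}-\tilde\chi^2_r+\tilde\chi^2_{jr},
\]
with independent terms. After division by $j$, this converges to $\chi_r^2-r$ as $j\to\infty$. Along a diagonal sequence, $\Phi(z)\to1/2$ and $p\to\PP(\chi^2_r\ge r)$. The asymptotic value of the difference is the first Edgeworth term of $\chi^2_r$, whose skewness is $\sqrt{8/r}$. \qed

\subsection{Proof of Theorem~\ref{thm:fixed}}

Consider any sequence of tasks satisfying the hypotheses. The matrix $\bar C=\bar\Sigma^{1/2}(M-mI)\bar\Sigma^{1/2}$ is traceless, and
\[
g_Q=rm+\Tr\big[(G^\top\bar\Sigma G)^{-1}G^\top\bar CG\big].
\]
We have $\E\|G^\top\bar CG\|_F^2=r(r+1)\|\bar C\|_F^2$ and $\E\|G^\top\bar\Sigma G-I_r\|_F^2=r(r+1)\Tr\bar\Sigma^2\le r(r+1)\|\bar\Sigma\|\to0$. So replacing the inverse by $I_r$ costs $o_P(\|\bar C\|_F)$. Diagonalizing $\bar C$, and arguing in the same way for $g_U$, we get
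\begin{equation}\label{eq:chi}
g_Q=rm+\sum_j\alpha_jX_j+o_P(\|\alpha\|_2),\qquad g_U=rm'+\sum_j\alpha_j'X_j'+o_P(\|\alpha'\|_2).
\end{equation}
If $\alpha$ and $\alpha'$ both vanish, these formulas are exact. Otherwise the difference $f$ of the main terms is a quadratic polynomial in Gaussian variables, with $\|f\|_{L^2}^2\ge2r(\|\alpha\|_2^2+\|\alpha'\|_2^2)$. Every nonzero such polynomial satisfies $\PP(|f|\le\varepsilon\|f\|_{L^2})\le K\sqrt\varepsilon$ \citep{carbery2001}. So the error terms change the sign of $f$ with probability $o(1)$. \qed

\section{Asymmetry Proofs for Typical Tasks}\label{app:typical}

\subsection{Proof of Theorem~\ref{thm:typical}}

Take $\Sigma$ diagonal and assume $d/r\ge2$. Put $T=\Delta^\top\Delta$, $\Pi=Q^\top Q$, $\Pi^\perp=I-\Pi$ and $\kappa_0=\|\Sigma-I\|_F^2/d$. The law of $T$ is invariant under orthogonal conjugation, and $\E T=I$. Both $1+\kappa_0$ and $1+\tau$ are at most $d$.

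\medskip\noindent\textbf{Step 1: Signal and noise.} Substitute $B=\Delta Q^\top+B'$ and minimize over $B'$. This gives
\[
\cL(Q,B^*)=\|\Delta\Pi^\perp\Sigma^{1/2}\|_F^2-\|\Delta\Pi^\perp\Sigma^{1/2}P\|_F^2 .
\]
Hence
\begin{equation}\label{eq:split}
g_Q=\frac rd\Tr M+\xi_Q+\Tr[TJ],\qquad g_U=\frac rd\Tr M+\xi_U,
\end{equation}
where
\[
J=\Pi^\perp\Sigma^{1/2}P\Sigma^{1/2}\Pi^\perp\succeq0,\quad \xi_Q=\Tr[TD],\quad D=\Big(1-\frac rd\Big)\Sigma-\Pi^\perp\Sigma\Pi^\perp,\quad\xi_U=\Tr[(M')^\circ UU^\top].
\]
We claim that
\begin{equation}\label{eq:noise}
\E\xi_Q^2+\E\xi_U^2\le K\frac rd(\kappa_0+\tau+\kappa_0\tau).
\end{equation}
The traceless symmetric matrices form an irreducible representation of the orthogonal group, of dimension $(d-1)(d+2)/2\ge d^2/2$. By Schur orthogonality, for symmetric $L,L'$ with $\Tr L=0$,
\begin{equation}\label{eq:schur}
\E\big(\Tr[O^\top LOL']\big)^2\le2\|L\|_F^2\|L'\|_F^2/d^2 .
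\end{equation}
Now $D=\Pi-\frac rdI+\Pi\Sigma^\circ+\Pi^\perp\Sigma^\circ\Pi-\frac rd\Sigma^\circ$ and $\E\|\Pi\Sigma^\circ\|_F^2=r\kappa_0$. So $\E\|D\|_F^2\le Kr(1+\kappa_0)$. Applying \eqref{eq:schur} to both terms of $\xi_Q=\Tr[(T-I)D]+\Tr[\Sigma^\circ\Pi]$ gives the bound for $\xi_Q$.

Next, $M$, $M'$ and $T\Sigma$ have the same eigenvalues. The sum of the squared moduli of the eigenvalues of a matrix is at most its squared Frobenius norm. So $\|(M')^\circ\|_F=\|M^\circ\|_F\le\|M-I\|_F\le\|T\Sigma-I\|_F$. Since $\E\|T\Sigma-I\|_F^2=d(1+\tau)(1+\kappa_0)-d$, applying \eqref{eq:schur} to the randomness of $U$ gives the bound for $\xi_U$.

We record two more facts. First, projecting the rows of $\Pi^\perp\Sigma^{1/2}$ onto the range of $P$ shows that
\begin{equation}\label{eq:var}
\Tr J=\phi(\Sigma):=\max_{B\in\R^{d\times r}}\big\{2\Tr[BQ\Sigma\Pi^\perp]-\Tr[BQ\Sigma Q^\top B^\top]\big\}.
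\end{equation}
Second, if $\lambda>d/r\ge2$, then $\frac rd\cdot\frac{(\lambda-1)^2}{1+r\lambda/d}\ge\frac{\lambda-1}4$. This gives the first inequality below. It implies $\lambda_1\le d/r+4r\kappa$, and hence the second:
\begin{equation}\label{eq:kappa}
\sum_{\lambda_i>d/r}(\lambda_i-1)\le4r\kappa,\qquad\kappa\le\kappa_0\le2\kappa+4r^2\kappa^2/d .
\end{equation}

\medskip\noindent\textbf{Step 2: The signal is at least of order $r\kappa$.} Say that a sequence of nonnegative random variables $\xi$ is \emph{bounded below} if $\lim_{\varepsilon\to0}\limsup\PP(\xi\le\varepsilon)=0$. Products of two such sequences are bounded below. If $\xi$ is a convex combination of nonnegative, arbitrarily dependent variables $\xi_j$, with deterministic weights, then
\begin{equation}\label{eq:convex}
\PP(\xi\le\varepsilon)\le2\max_j\PP(\xi_j\le2\varepsilon).
\end{equation}
Indeed, when $\xi\le\varepsilon$, the indices with $\xi_j\le2\varepsilon$ carry at least half the weight, and Markov's inequality applies.

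A coordinate $y$ of a uniform unit vector in $\R^d$ satisfies $\PP(dy^2\le\varepsilon)\le K\sqrt\varepsilon$. For deterministic $0\ne L\succeq0$, diagonalizing $T$ and $L$ writes $\Tr[TL]/\Tr L$ as a convex combination of copies of $dy^2$. So
\begin{equation}\label{eq:small}
\PP(\Tr[TL]\le\varepsilon\Tr L)\le K\sqrt\varepsilon .
\end{equation}
In the same way, $d\Pi_{11}/r$ is bounded below. By rotation invariance, $\Pi_{12}^2=\Pi_{11}(1-\Pi_{11})y'^2$, where $y'$ is a coordinate of a uniform unit vector in $\R^{d-1}$. As $\Pi_{11}\to0$ in probability, $d^2\Pi_{12}^2/r$ is bounded below.

Suppose $\kappa>0$. Let $h_i=(\lambda_i-1)/(1+r\lambda_i/d)$, an increasing function of $\lambda_i$, and let $H=\diag(h_i)$. Restricting \eqref{eq:var} to multiples of $B=HQ^\top$ gives $\Tr J\ge a^2/b$, where
\[
a=\Tr[H\Pi\Sigma\Pi^\perp]=\sum_{i<j}(h_i-h_j)(\lambda_i-\lambda_j)\Pi_{ij}^2,\qquad
b=\Tr[H\Pi\Sigma\Pi H]=\sum_{i,j}h_i^2\lambda_j\Pi_{ij}^2 .
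\]
The formula for $a$ uses $\Pi_{ii}=\sum_j\Pi_{ij}^2$. Its coefficients are nonnegative and sum to $d\sum_ih_i(\lambda_i-1)=d^2\kappa$. By \eqref{eq:convex}, $a/(r\kappa)$ is bounded below. Also $\E\Pi_{ij}^2\le r/d^2$ for $i\ne j$, and $\E\Pi_{ii}^2\le3r^2/d^2$. So
\[
\E b\le\frac rd\sum_ih_i^2\Big(1+\frac{3r\lambda_i}d\Big)\le3r\kappa .
\]
Hence $\Tr J/(r\kappa)$ is bounded below. Since $J$ is independent of $T$, \eqref{eq:small} shows that $\Tr[TJ]/(r\kappa)$ is bounded below.

\medskip\noindent\textbf{Step 3: Proof of (i).} By \eqref{eq:noise}, \eqref{eq:kappa} and $1+\tau\le d$,
\[
\frac{\E\xi_Q^2+\E\xi_U^2}{(r\kappa)^2}\le K\,\frac{\kappa+\tau+\kappa\tau+r^2\kappa^2}{rd\kappa^2}=K\Big(\frac1\zeta+\frac{\tau}{rd\kappa}+\frac rd\Big).
\]
The square of the middle term is $\frac{\tau}{rd\kappa^2}\cdot\frac\tau{rd}\le1/\zeta$. So $\xi_Q$ and $\xi_U$ are $o_P(r\kappa)$. Together with \eqref{eq:split} and Step 2, this proves (i).

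\medskip\noindent\textbf{Step 4: For bounded $\zeta$, the signal is at most of the order of the noise.} To prove (ii), suppose that $r+d\tau\to\infty$ and that $\zeta$ is bounded along a subsequence. We show that $\limsup\bar p<1$ along it. Put $\sigma^2=(r/d)(\kappa_0+\tau)$.

Since $\kappa+\tau\le2d$, we have $r\kappa^2\le2\zeta$. By \eqref{eq:kappa}, $\kappa_0$ is then bounded, and \eqref{eq:noise} gives $\xi_Q=O_P(\sigma)$. The definition of $\zeta$ gives $r\kappa\le\sqrt\zeta\,\sigma$.

Write $\Sigma=\Sigma_a+\Sigma_b$, where $\Sigma_a$ is obtained by replacing each eigenvalue above $d/r$ by $1$. The function $\phi$ is a maximum of linear functions, so it is subadditive. By \eqref{eq:kappa}, $\phi(\Sigma_b)\le\Tr\Sigma_b\le4r\kappa$. Since $Q\Pi^\perp=0$,
\[
\phi(\Sigma_a)=\Tr[\Pi^\perp\Sigma_aQ^\top(Q\Sigma_aQ^\top)^{-1}Q\Sigma_a\Pi^\perp]\le\|(Q\Sigma_aQ^\top)^{-1}\|\,\|Q(\Sigma_a-I)\|_F^2 .
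\]
The last factor has mean $\frac rd\sum_{\lambda_i\le d/r}(\lambda_i-1)^2\le2r\kappa$. By the Paley--Zygmund inequality, at least $d/(4+4\kappa_0)$ eigenvalues of $\Sigma$, and hence of $\Sigma_a$, are at least $1/2$. Write $Q^\top=G(G^\top G)^{-1/2}$, and let $G_1$ consist of the corresponding rows of $G$. Then $\|(Q\Sigma_aQ^\top)^{-1}\|\le2\|G\|^2\|G_1^\dagger\|^2=O_P(1)$, because $r=o(d)$.

Thus $\Tr J=O_P(r\kappa)$. Since $\E[\Tr[TJ]\mid Q]=\Tr J$, we conclude from \eqref{eq:split} that
\begin{equation}\label{eq:upper}
g_Q-\frac rd\Tr M=O_P(\sigma).
\end{equation}

\medskip\noindent\textbf{Step 5: The noise does not degenerate.} We claim that, for an absolute $c_1>0$,
\begin{equation}\label{eq:nondeg}
\PP\big(\|M^\circ\|_F^2\ge c_1d(\kappa_0+\tau)\big)\ge1/7 .
\end{equation}
The law of the spectrum of $M$ is unchanged when $\Sigma$ and $\Delta_0^\top\Delta_0$ are exchanged. So for this claim we may assume $\kappa_0\ge\tau$.

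By \eqref{eq:small}, there is an absolute $c>0$ with $\PP(T_{ii}<c)\le1/4$. Call a pair $i<j$ good if $T_{ii}\ge\max(T_{jj},c)$. By exchangeability, each pair is good with probability at least $1/4$. For a good pair,
\[
M_{ii}-M_{jj}=\lambda_iT_{ii}-\lambda_jT_{jj}\ge c(\lambda_i-\lambda_j)\ge0 .
\]
Give the pair the weight $(\lambda_i-\lambda_j)^2$, so that the total weight is $d^2\kappa_0$. The fraction of the weight on good pairs lies in $[0,1]$ and has mean at least $1/4$. So it is at least $1/8$ with probability at least $1/7$. In that case
\[
\|M^\circ\|_F^2\ge\frac1d\sum_{i<j}(M_{ii}-M_{jj})^2\ge\frac{c^2}8d\kappa_0,
\]
which proves \eqref{eq:nondeg}.

\medskip\noindent\textbf{Step 6: Proof of (ii).} By \eqref{eq:upper}, \eqref{eq:nondeg} and $\E\Tr M=d$, there is a constant $c_2$ such that the following three inequalities eventually hold together with probability at least $1/14$:
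\begin{equation}\label{eq:event}
g_Q\le\frac rd\Tr M+c_2\sigma,\qquad\Tr M\le c_2d,\qquad\|M^\circ\|_F^2\ge c_1d(\kappa_0+\tau).
\end{equation}
This event depends only on $(O,Q)$. On it, $g_U>g_Q$ as soon as
\[
\Xi:=\frac{d\,\xi_U}{\sqrt r\,\|M^\circ\|_F}>c_3:=\frac{c_2}{\sqrt{c_1}} .
\]
It remains to show that $\PP_U(\Xi>c_3)$ is eventually bounded away from zero, uniformly on the event. If it were not, there would be deterministic matrices $M'$, satisfying the last two inequalities in \eqref{eq:event}, along which this probability tends to zero. Pass to a subsequence on which $r\to\infty$ or $r$ is constant.

If $r\to\infty$, then $\Xi$ converges in law to $\mathcal N(0,2)$ by Lemma~\ref{lem:B}, a contradiction.

If $r$ is constant, then $d\tau\to\infty$. Let $\gamma_1\ge\dots\ge\gamma_d$ be the eigenvalues of $M^\circ/\|M^\circ\|_F$. They sum to zero, their squares sum to one, and by \eqref{eq:chi}
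\[
\sqrt r\,\Xi=\sum_j\gamma_j(X_j'-r)+o_P(1).
\]
Since $M\succeq0$, we have $\gamma_d\ge-c_2/\sqrt{c_1d\tau}\to0$. If also $\gamma_1\to0$, then $\Xi$ converges in law to $\mathcal N(0,2)$ by Lindeberg's theorem, again a contradiction. Otherwise $\gamma_1$ is bounded away from zero along a further subsequence. By Chebyshev's inequality, the terms with $j\ge2$ sum to at least $-2\sqrt r$ with probability at least $1/2$. Independently, $X_1'$ exceeds any given constant with a fixed positive probability. This is a contradiction as well, and (ii) follows.

\medskip
Finally, suppose $k\le d/2$. Then $d/(2k)\le\tau\le d/k$, so $d\tau\to\infty$ and (ii) applies. Moreover
\[
\frac1{2rk\kappa^2}\le\frac1\zeta=\frac1{rd\kappa}+\frac\tau{rd\kappa^2}\le\frac1{\kappa\sqrt{rk}}+\frac1{rk\kappa^2}.
\]
So $\zeta\to\infty$ if and only if $\kappa\sqrt{rk}\to\infty$. \qed

\subsection{Proof of Proposition~\ref{prop:order}}

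For $L\succeq0$, let $\Psi(L)=\E_X\,\ell(\sqrt{X^\top LX})$. For every $x$ we have $\|(\Delta-UA)x\|\ge\|(I-UU^\top)\Delta x\|$, with equality at $A=U^\top\Delta$. This observation and the choice $B=\Delta Q^\top$ give
\[
\inf_A\cL_\ell(A,U)=\Psi\big(\Delta^\top(I-UU^\top)\Delta\big),\qquad\inf_B\cL_\ell(Q,B)\le\Psi\big(\Pi^\perp\Delta^\top\Delta\Pi^\perp\big).
\]
Both arguments of $\Psi$ have laws that are invariant under orthogonal conjugation. Their eigenvalues are the squared singular values of $\Delta^\top(I-UU^\top)$ and of $\Delta\Pi^\perp$. These have the same law, because the square matrices $\Delta^\top$ and $\Delta$ have the same singular values, and both projections are uniform of rank $d-r$ and independent of $\Delta$. So the two arguments of $\Psi$ have the same law, and the claim follows. \qed

\end{document}
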